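# Exact change point recovery in short high dimensional time series under arbitrary serial and cross-sectional dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that change points can be recovered exactly from the interpoint distances of a fixed number of high dimensional observations, even when both the observations and the variables are strongly dependent. This removes the independence and weak dependence assumptions from the consistency theorem of Drikvandi and Modarres (2025). The proposed statistic measures how hard it is to write a vector of local distance features as a linear combination of its predecessors. For every log-concave sequence with stationary increments it is bounded in probability, with no mixing or ergodicity condition. It diverges at a mean shift under an explicit spectral condition, and for a wide class of Gaussian time series this condition describes exactly the shifts that any distance-based method can find from boundedly many observations. For factor models we also recover changes in variance, autocovariance and loadings, without log-concavity and without moments for the factors.

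**Keywords:** *Common factors; Distance matrix; Exact recovery; HDLSS data; Log-concave distribution; Serial dependence.*

## 1. Introduction

Panels of returns, expression profiles and images are often recorded at only a few time points. For such high-dimensional low-sample-size (HDLSS) data it is natural to fix the number $n$ of observations and let the dimension $p$ grow. One can then hope to find every change point without error.

Drikvandi and Modarres (2025) showed that interpoint distances suffice for this. Their main result, Theorem 4, is extended to several change points in their Theorem 9. It assumes independent observations and weakly dependent variables. For Euclidean distances, these assumptions enter through the limit of Hall et al. (2005),

$$p^{-1}\|X_i-X_j\|^2\xrightarrow{P}\eta_{ij}^2+\sigma_i^2+\sigma_j^2\qquad(i\ne j),\tag{1}$$

where $\eta_{ij}^2$ is the limit of $\|EX_i-EX_j\|^2/p$ and $\sigma_i^2$ is the limiting average variance. A change is found when it is visible in (1), so a mean shift must have squared length of order $p$. Serial correlation makes the limit depend on the lag, and one common factor makes it random. With $n$ fixed, neither effect averages out.

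Several other works keep $n$ fixed. Bai (2010) dates a common break in independent series, and Westerlund (2019) removes common factors before doing so. Ray Choudhury and Xie (2026) dispense with moments, for independent observations with weakly dependent variables. Ghoshal et al. (2026) attain minimax rates for changes in mean and scale using Hamiltonian paths, and treat serial dependence by passing to interlaced subsequences. More is known for long series. Wang and Shao (2023) and Pilliat et al. (2023) study independent observations, Wang et al. (2026) and Cai et al. (2026) allow temporal dependence, and Duan et al. (2023) and Wu (2026) allow strong dependence between variables. We know of no result on exact recovery at fixed $n$ that leaves both kinds of dependence unrestricted.

Our contributions are as follows.

i) We construct a statistic whose tails away from change points are bounded uniformly over the dimension and the dependence structure. Long memory, unit roots and non-ergodic sequences are allowed. At a change point it competes with the best polynomial in the chosen features, even one that uses the unknown distribution (Theorem 1).

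ii) We recover mean shifts under an explicit condition on the covariance of the increments (Theorem 2), and prove a converse for all distance-based methods (Theorem 3 and Corollary 1).

iii) For factor models with general distributions, we recover changes in mean, variance, autocovariance and loadings. Under standard moment conditions their size need only exceed $\sqrt p$ in order (Theorem 4).

iv) Serial dependence forces a change to be visible from both sides (Example 3). For independent observations we remove this requirement and obtain a statement that contains the consistency theorem of Drikvandi and Modarres (Theorem 5).

Several ingredients are borrowed. The statistic is a version of the empirical Christoffel function, which Lasserre and Pauwels (2019) use to find outliers. Differencing along diagonals to remove a Toeplitz matrix is the displacement idea of Kailath et al. (1979). That finitely many spikes can be cancelled at fixed $n$ was seen in classification by Chang et al. (2021). The main probabilistic tool is the inequality of Carbery and Wright (2001).

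We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\|U\|_{L^2}=(E|U|^2)^{1/2}$, and $\preceq$ for the semidefinite order. We set $0/0=0$ and $x/0=\infty$ for $x>0$. The positive constants $c,C$ may change from line to line and never depend on $p$.

## 2. Methodology

Let $X_1,\dots,X_n$ be random vectors in $\mathbb R^p$ and put $D_{ij}=\|X_i-X_j\|^2$. Call a stretch $X_b,\dots,X_e$ *homogeneous* if $(D_{ij})_{b\le i,j<e}$ and $(D_{ij})_{b<i,j\le e}$ have the same distribution. This holds if the observations, or just their increments, are strictly stationary. In the single change point problem, $X_1,\dots,X_{\tau-1}$ and $X_\tau,\dots,X_n$ are homogeneous and $\tau$ is unknown. The two stretches may depend on each other.

The inner products of the increments $Z_i=X_i-X_{i-1}$ are functions of $D$:

$$\Gamma_{ij}=Z_i^TZ_j=\tfrac12\big(D_{i,j-1}+D_{i-1,j}-D_{ij}-D_{i-1,j-1}\big).\tag{2}$$

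Put $\Delta_{ij}=\Gamma_{ij}-\Gamma_{i-1,j-1}$. For an array $A$ and a window size $m$, write $A[t]=(A_{ij})_{t-m<i,j\le t}$.

A *feature vector* $\psi_t\in\mathbb R^N$ is a fixed polynomial function of the squared distances among $X_{t-q},\dots,X_t$. Put $w=N+q$. We use two choices, indexed by an integer $k\ge0$ which is the number of dominant directions to be neutralised.

* The *minor features* are all minors of $\Gamma[t]$ with $m=k+1$, including the empty minor $1$. Here $q=k+1$ and $N=\binom{2k+2}{k+1}$, so $w=3,8,23$ for $k=0,1,2$.
* The *difference features* are all coefficients of the characteristic polynomial of $\Delta[t]$ with $m=2k+3$. Here $q=N=2k+4$ and $w=4k+8$.

Define

$$R_t^-=\min\Big\{\|a\|_1:\ \psi_t=\sum_{i=1}^Na_i\psi_{t-i}\Big\},$$

with $R_t^-=\infty$ if there is no such $a$ or if $t\le w$. This quantity uses $X_{t-w},\dots,X_t$ and measures whether $X_t$ continues its past. Let $R_t^+$ be the same quantity in reversed time, which uses $X_{t+w-1},\dots,X_{t-1}$ and measures whether $X_{t-1}$ continues its future. Our statistic is

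$$R_t=\min(R_t^-,R_t^+),\qquad 2\le t\le n.$$

It depends only on the linear span of the features. For the minor features this span contains $\det(\Gamma[t]-T)$ for every fixed matrix $T$. For this reason no variance or autocovariance has to be estimated.

**Algorithm 1: Single change point detection**

*Step 1.* Compute the feature vectors in both directions of time.

*Step 2.* Solve the linear programs for $R_t^-$ and $R_t^+$.

*Step 3.* Return $\hat\tau=\arg\max_tR_t$.

## 3. Multiple change point detection

Now let $S=\{\tau_1<\dots<\tau_s\}$, with $s\ge0$, be the set of change points. Each is the first index of a new segment. A time $t\notin S$ may lie close to a change point, but if its segment has at least $2w$ observations then one of its two windows stays inside that segment. No recursive segmentation is therefore needed.

**Algorithm 2: Multiple change point detection**

*Step 1.* Compute $R_2,\dots,R_n$ as in Algorithm 1.

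*Step 2.* Return $\hat S=\{t:R_t>L\}$. If $s$ is known, return instead the $s$ times with the largest $R_t$.

The threshold $L\ge1$ is a pure number and involves no noise level. For given features the cost is $O(np)$.

## 4. Asymptotic results

We begin with three assumptions.

(A1) The entries of $D$ are polynomials of degree at most $d$ in one log-concave random vector of any dimension, with $d$ fixed.

(A2) Every segment is homogeneous.

(A3) Every segment has at least $2w$ observations.

Assumption (A1) holds with $d=2$ when $(X_1,\dots,X_n)$ is log-concave in $\mathbb R^{np}$, possibly degenerate. This covers all Gaussian sequences, all linear processes with independent log-concave innovations, and their partial sums. It puts no bound on any correlation.

For $\tau\in S$ define

$$\kappa_\tau^-=\sup_{u\in\mathbb R^N}\frac{\|u^T\psi_\tau\|_{L^2}}{\|u^T\psi_{\tau-1}\|_{L^2}}.$$

Define $\kappa_\tau^+$ in the same way in reversed time, and put $\kappa_\tau=\min(\kappa_\tau^-,\kappa_\tau^+)$. The best $u$ depends on the unknown distribution. The first theorem shows that the method does not need to know it.

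**Theorem 1.** *Assume (A1)–(A3). There are constants $c,C$, depending only on $d$ and the choice of features, such that the following hold for all $n$, $p$ and $x\ge1$.*

*(a) If $t\notin S$, then $P(R_t>x)\le Cx^{-c}$.*

*(b) If $\tau\in S$, then $P(R_\tau<\kappa_\tau/x)\le Cx^{-c}$.*

*(c) With $\kappa=\min_{\tau\in S}\kappa_\tau$, Algorithm 2 satisfies*

$$P(\hat S\ne S)\le CnL^{-c}+Cs(L/\kappa)^c.$$

*If $s$ is known, the error probability is at most $Cn\kappa^{-c}$.*

For fixed $n$, the number and the locations of the change points are thus recovered whenever $L\to\infty$ and $\kappa/L\to\infty$. The bounds also allow $n$ to grow like a small power of $\kappa$.

We next evaluate $\kappa_\tau$ for a *mean shift*. By this we mean that, across the two segments adjoining $\tau$,

$$Z_i=\xi_i+\delta\,1\{i=\tau\},\tag{3}$$

where $(\xi_i)$ is strictly stationary with mean zero and covariance $\Sigma$. Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $\Sigma$, padded with zeros, and set

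$$\theta_k=\Big(\sum_{j>k}\lambda_j^2\Big)^{1/2},\qquad\chi_k=\delta^T(\Sigma+\theta_kI)^{-1}\delta.$$

If $\theta_k=0$, we define $\chi_k$ as the limit of $\delta^T(\Sigma+\theta I)^{-1}\delta$ as $\theta\downarrow0$.

**Theorem 2.** *Let $(X_1,\dots,X_n)$ be log-concave, assume (A2)–(A3), and use the minor features of order $k$. At a mean shift with $\chi_k>1$,*

$$\kappa_\tau\ge c\,\chi_k^{1/4},$$

*where $c$ depends only on $k$.*

The autocovariances of $(\xi_i)$ do not appear. For bounded $n$, the conditions of Bai (2010) and Wang and Shao (2023) for independent observations amount to $\|\delta\|^2/\|\Sigma\|_F\to\infty$. Since $\chi_k\ge\|\delta\|^2/(2\|\Sigma\|_F)$, the condition $\chi_k\to\infty$ is never stronger. Example 1 shows that it can be much weaker.

For the converse we assume that the noise is not perfectly predictable.

(C) For some $\varepsilon>0$, $\xi_i=\sqrt\varepsilon\,\Sigma^{1/2}g_i+r_i$ for $2\le i\le n$, where the $g_i$ are independent standard normal vectors, independent of $(r_2,\dots,r_n)$.

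The sequence $(r_i)$ is otherwise arbitrary. For Gaussian noise, (C) says that the covariance of $(\xi_2,\dots,\xi_n)$ dominates $\varepsilon I_{n-1}\otimes\Sigma$. This includes independent observations, random walks, and every model $\mathrm{Cov}(\xi_i,\xi_j)=\varrho(i-j)\Sigma$ with a fixed nonsingular correlation matrix.

**Theorem 3.** *Assume (C) and $\chi_{n-2}\le K$. Take any two of the following hypotheses: there is no shift, or (3) holds with a specified $\tau\in\{2,\dots,n\}$. Every estimator of $S$ based on $D$, possibly randomised, errs with probability at least $c(n,\varepsilon,K)>0$ under one of the two. This is so even if it uses $\delta$ and the distribution of the noise.*

**Corollary 1.** *For each $p$, let $\xi_2,\xi_3,\dots$ be a centred stationary Gaussian sequence that satisfies (C) for every $n$, with $\varepsilon$ depending only on $n$. In model (3), the following are equivalent as $p\to\infty$.*

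*(a) $\chi_k\to\infty$ for some $k$.*

*(b) For some $k$ and some $L\to\infty$, Algorithm 2 with the minor features of order $k$ returns $\{\tau\}$ with probability tending to one, for all fixed $n,\tau$ satisfying (A3).*

*(c) For some fixed $n,\tau$, some test based on $D$ consistently distinguishes a shift at $\tau$ from no shift.*

If $\theta_k=O(\theta_{n-2})$, then $\chi_k$ and $\chi_{n-2}$ have the same order. In that case, under (A3), the method succeeds at the same sample size whenever any distance-based method does.

We now turn to other kinds of change and to general distributions. Fix $n$, let $p\to\infty$, and replace (1) by the following two assumptions.

(B1) For some sequence $\zeta=\zeta_p>0$,

$$D_{ij}=\|Y_i-Y_j\|^2+V_{ij}+O_P(\zeta),\qquad Y_i=\mu_i+\Lambda_if_i.$$

The vectors $\mu_i$ and the $p\times k$ matrices $\Lambda_i$ are non-random and constant on segments. The array $V$ is non-random and symmetric with zero diagonal, and within each segment $V_{ij}$ depends only on $|i-j|$.

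(B2) The vector $(f_1,\dots,f_n)$ has a Lebesgue density on $\mathbb R^{nk}$ that does not depend on $p$.

The factors need not be independent, stationary or integrable. The loadings may have any strength and rank.

For instance, let $X_i=Y_i+e_i$ with centred $e_i$ that are second-order stationary on segments. Suppose that $\|\mathrm{Cov}(e_i)\|=O(1)$, $\mathrm{Var}\|e_i-e_j\|^2=O(p)$ and $\|\mu_i\|^2+\|\Lambda_i\|_F^2=O(p)$. Chebyshev's inequality then gives (B1) with $V_{ij}=E\|e_i-e_j\|^2$ and $\zeta=\sqrt p$.

For $\tau\in S$, let $\delta=\mu_\tau-\mu_{\tau-1}$, $\Lambda_-=\Lambda_{\tau-1}$, $\Lambda_+=\Lambda_\tau$ and $Q_\pm=(\Lambda_\pm\Lambda_\pm^T+\zeta I)^{-1}$. Put

$$v_h^-=V_{\tau,\tau-h}-V_{\tau-1,\tau-1-h},\qquad v_h^+=V_{\tau-1,\tau-1+h}-V_{\tau,\tau+h},$$

$$\omega_\tau^\pm=\max_{1\le h\le2k+3}\big|\delta^TQ_\pm\delta+v_h^\pm/\zeta\big|+\mathrm{tr}\big(\Lambda_\mp^TQ_\pm\Lambda_\mp\big),\qquad\omega_\tau=\min(\omega_\tau^-,\omega_\tau^+).$$

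The *perturbed distances* are obtained by adding independent $N(0,\zeta^2)$ variables to the $D_{ij}$, $i<j$, and keeping the array symmetric. We then define $\Gamma$ by the last expression in (2).

**Theorem 4.** *Assume (B1), (B2) and (A3), use the difference features of order $k$, and suppose that $\omega_\tau\to\infty$ for every $\tau\in S$. Suppose also that either*

*(a) (A1) and (A2) hold, or*

*(b) the remainder in (B1) is $o_P(\zeta)$ and the method is applied to the perturbed distances.*

*Then $R_t=O_P(1)$ for $t\notin S$ and $\omega_\tau^{1/2}/R_\tau=O_P(1)$ for $\tau\in S$. Hence $P(\hat S=S)\to1$ if $s$ is known, or if $L\to\infty$ and $L^2=o(\min_\tau\omega_\tau)$.*

Finally, consider serially uncorrelated $e_i$. Then $V_{ij}=V_i+V_j$ for $i\ne j$, with $V_i$ constant on segments. In this case $v_h^-=-v_h^+=V_\tau-V_{\tau-1}$, which defines $\omega_\tau^\pm$ for segments of any length.

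Let $\mathcal U$ consist of the polynomials $D_{il}-D_{jl}$ with $i,j,l$ distinct, together with the difference features of every ordered selection of $2k+5$ observations. Let $D^{(t)}$ be $D$ with the labels $t-1$ and $t$ exchanged, and put

$$R_t^*=\max_{U\in\mathcal U}|U(D)|/|U(D^{(t)})|.$$

**Theorem 5.** *Assume (B1) with $V$ of this form and remainder $o_P(\zeta)$, assume (B2), and use the perturbed distances. Then $R_t^*=O_P(1)$ for every $t\notin S$. Moreover, $R_\tau^*\to\infty$ in probability if $\omega_\tau^-\to\infty$ and the segment before $\tau$ has at least $2k+5$ observations. When $k=0$, two observations suffice. The same holds for $\omega_\tau^+$ and the segment after $\tau$.*

Under (1), these assumptions hold with $k=0$, $V_i=p\sigma_i^2$ and $\zeta/p\to0$ slowly enough. Writing $\eta,\sigma_-,\sigma_+$ for the limits at $\tau$, we have

$$\omega_\tau^\mp=(p/\zeta)\,\big|\eta^2\pm(\sigma_+^2-\sigma_-^2)+o(1)\big|.$$

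The signal constant in Theorem 3 of Drikvandi and Modarres is positive exactly when one of the two numbers $\eta^2\pm(\sigma_+^2-\sigma_-^2)$ is nonzero and the corresponding segment has at least two observations. Theorem 5 recovers every such change.

## 5. Examples

**Example 1 (a common factor).** Let $\Sigma=I+\mathbf 1\mathbf 1^T$ in (3), with log-concave noise and any serial dependence. Let $\delta$ have bounded coordinates with average $\bar\delta$. Then $\|\delta\|^2/\|\Sigma\|_F$ stays bounded, whereas

$$\chi_1=\frac{\|\delta-\bar\delta\mathbf 1\|^2}{1+\sqrt{p-1}}+O(1).$$

Sixteen observations per segment give exact recovery once $\|\delta-\bar\delta\mathbf 1\|^2/\sqrt p\to\infty$. Under (C) with fixed $\varepsilon$, this condition is also necessary for distance-based methods at every fixed $n$.

**Example 2 (identical marginal distributions).** Take two independent segments. In each, let the coordinates be independent Gaussian AR(1) series with mean zero and variance one, with coefficient $\phi_-$ in the first segment and $\phi_+$ in the second. Every $X_i$ is $N(0,I)$. With $k=0$ and $\zeta=\sqrt p$ we have $v_1^\pm=2p\phi_\pm$. Theorem 4(a) therefore locates the break when $\sqrt p\,|\phi_\pm|\to\infty$.

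**Example 3 (both sides are needed).** Let $g_0,g_1,\dots$ be independent $N(0,I)$ vectors. Put $X_i=\sqrt2\,g_i$ for $i<\tau$ and $X_i=g_0+g_i$ for $i\ge\tau$. Both $X_1,\dots,X_\tau$ and $X_\tau,\dots,X_n$ are stationary. With $k=0$ and $\zeta=\sqrt p$, this one distribution can be described by a change at $\tau$ with $\omega^+\to\infty$, or by a change at $\tau+1$ with $\omega^-\to\infty$. So no estimator can be consistent when the minimum defining $\omega_\tau$ is replaced by a maximum.

## 6. Concluding remarks

Exact recovery in HDLSS data needs neither independent observations nor weakly dependent variables. Stationarity and the anti-concentration of polynomials take over the role usually played by averaging over time.

Some limits should be stated. The segment length is linear in $k$ in Theorem 4 but exponential in Theorem 2, and we do not know whether the latter growth is needed. The converse concerns mean shifts and distance-based methods. Theorems 4(b) and 5 need the scale $\zeta$ as an input. Our constants deteriorate quickly with $k$, and we have not studied the method numerically.

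## Appendix A: Technical proofs

We use three known results.

(F1) *Carbery and Wright (2001, Theorem 8).* Let $U$ be a real polynomial of degree at most $d$ in a log-concave random vector, with $\|U\|_{L^2}>0$. Then $P(|U|\le\epsilon\|U\|_{L^2})\le Cd\,\epsilon^{1/d}$ for all $\epsilon>0$, with $C$ absolute. The complex case follows by applying this to the real or the imaginary part, whichever has the larger norm.

(F2) *Letwin (2026, Theorem 1.2).* If $W$ is isotropic and log-concave and $M$ is symmetric, then $\mathrm{Var}(W^TMW)\le8\,\mathrm{tr}M^2$. Equivalently, $\mathrm{Var}\|W\|^2\le8\|\mathrm{Cov}(W)\|_F^2$ for every centred log-concave $W$. We use this only for Theorem 2. For Gaussian $W$ it is elementary.

(F3) *The algebraic Riccati equation (Lancaster and Rodman, 1995).* If all eigenvalues of $F$ have negative real part and $G,E\succeq0$, then $F^TA+AF-AGA+E=0$ has a solution $A\succeq0$.

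### Appendix A.1: Three lemmas

Fix a log-concave random vector. Call a random variable *rational of degree $d$* if it is a ratio of two polynomials of degree at most $d$ in this vector, with a denominator that is not almost surely zero. By (F1), such a variable is either almost surely zero or almost surely nonzero.

**Lemma 1.** *Let $U$ be rational of degree $d$ and not almost surely zero, and let $U'$ have the same distribution. Then $P(|U'|>x|U|)\le Cx^{-c}$ for $x\ge1$, with constants depending only on $d$.*

*Proof.* By (F1) and Markov's inequality, outside an event of probability $Cx^{-c}$ the moduli of the numerator and denominator of $U$ are within a factor $x^{1/4}$ of their $L^2$ norms. Then $|U|$ is within a factor $x^{1/2}$ of a positive constant. The same bound, with the same constant, holds for $|U'|$. A union bound finishes the proof. ∎

The next lemma replaces mixing. Its algebraic step is the classical Neville elimination of adjacent rows, which preserves stationarity.

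**Lemma 2.** *Let $\phi_0,\dots,\phi_N\in\mathbb R^N$ have entries that are rational of degree $d$. Suppose that $(\phi_0,\dots,\phi_{N-1})$ and $(\phi_1,\dots,\phi_N)$ have the same distribution. Then almost surely $\phi_N=\sum_{i<N}a_i\phi_i$, for a random $a$ with*

$$P(\|a\|_1>x)\le Cx^{-c}\qquad(x\ge1).$$

*The constants depend only on $N$ and $d$.*

*Proof.* We use induction on $N$, for all $d$ at once. The case $N=0$ is trivial. Let $N\ge1$ and let $u_i$ be the first coordinate of $\phi_i$. All the $u_i$ have the same distribution. For $0\le i<N$, put $\alpha_i=0$ if they vanish almost surely, and $\alpha_i=u_{i+1}/u_i$ otherwise. Lemma 1 gives $P(|\alpha_i|>x)\le Cx^{-c}$.

The vectors $\phi_i'=\phi_{i+1}-\alpha_i\phi_i$, $0\le i<N$, have first coordinate zero, so we regard them as $N$ vectors in $\mathbb R^{N-1}$. Their entries are rational of degree $4d$. Each $\phi_i'$ is the same function of $(\phi_i,\phi_{i+1})$, so they inherit the equality in distribution. By induction, $\phi_{N-1}'=\sum_{i<N-1}b_i\phi_i'$ with the stated tail bound for $\|b\|_1$. Thus

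$$\phi_N=\alpha_{N-1}\phi_{N-1}+\sum_{i<N-1}b_i(\phi_{i+1}-\alpha_i\phi_i).$$

This representation has $1+\|a\|_1\le(1+\|b\|_1)(1+\max_i|\alpha_i|)$, which gives the claim. ∎

For a real symmetric matrix $A$ and an index $j$, define

$$\rho_j(A)=\min\{\|b\|^2+\|Ab\|^2:\ b_j=1\}=1/\{(I+A^2)^{-1}\}_{jj}.$$

Below, $\mathrm i$ denotes the imaginary unit.

**Lemma 3.** *Assume (A1). Let $A$ be a real symmetric array such that $U_t=\det(A[t]+\mathrm iI)$ equals $u^T\psi_t$ for $t=\tau-1,\tau$, with one non-random $u\in\mathbb C^N$. Suppose that, with probability at least $1/2$,*

$$\rho_\tau(A[\tau])^{1/2}\ge M\rho_{\tau-m}(A[\tau-1]).$$

*Then $\|U_\tau\|_{L^2}\ge cM\|U_{\tau-1}\|_{L^2}$ and $\kappa_\tau^-\ge cM$.*

*Proof.* Let $B$ be real and symmetric. The imaginary part of $(B+\mathrm iI)^{-1}$ is $-(I+B^2)^{-1}$, and its $j$-th column has squared norm $\{(I+B^2)^{-1}\}_{jj}$. Hence

$$\rho_j(B)^{-1}\le\big|\{(B+\mathrm iI)^{-1}\}_{jj}\big|\le\rho_j(B)^{-1/2}.$$

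Deleting index $\tau$ from $A[\tau]$ and index $\tau-m$ from $A[\tau-1]$ leaves the same matrix. By Cramer's rule,

$$\frac{|U_\tau|}{|U_{\tau-1}|}=\frac{|\{(A[\tau-1]+\mathrm iI)^{-1}\}_{\tau-m,\tau-m}|}{|\{(A[\tau]+\mathrm iI)^{-1}\}_{\tau\tau}|}\ge\frac{\rho_\tau(A[\tau])^{1/2}}{\rho_{\tau-m}(A[\tau-1])}.$$

We have $|U_{\tau-1}|\ge1$, and (F1) gives $|U_{\tau-1}|\ge c\|U_{\tau-1}\|_{L^2}$ with probability at least $3/4$. So $|U_\tau|\ge cM\|U_{\tau-1}\|_{L^2}$ with probability at least $1/4$, which proves the first claim. Splitting $u$ into real and imaginary parts gives $\|U_\tau\|_{L^2}\le\kappa_\tau^-\|U_{\tau-1}\|_{L^2}$, which proves the second. ∎

### Appendix A.2: Proof of Theorem 1

The proof applies to any symmetric random array $D$ satisfying (A1)–(A3), whether or not it is a matrix of squared distances.

(a) By (A3), one of the two windows at $t$ lies inside a single segment. By symmetry, suppose it is $X_{t-w},\dots,X_t$. By (A1) and (A2), Lemma 2 applies to $\psi_{t-N},\dots,\psi_t$. It gives the tail bound for $R_t^-$, and $R_t\le R_t^-$.

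(b) If $R_\tau^-<\infty$, then for every $u$,

$$|u^T\psi_\tau|\le R_\tau^-\max_{1\le i\le N}|u^T\psi_{\tau-i}|.\tag{A.1}$$

By (A2) and (A3), the vectors $\psi_{\tau-1},\dots,\psi_{\tau-N}$ have the same distribution.

Suppose first that $\kappa_\tau^-=\infty$. Since $\mathbb R^N$ is finite dimensional, some $u$ has $\|u^T\psi_{\tau-1}\|_{L^2}=0<\|u^T\psi_\tau\|_{L^2}$. Then (F1) and (A.1) force $R_\tau^-=\infty$ almost surely.

If $0<\kappa_\tau^-<\infty$, take a maximising $u$ with $\|u^T\psi_{\tau-1}\|_{L^2}=1$. By (F1) and Markov's inequality, outside an event of probability $Cx^{-c}$ the left side of (A.1) is at least $\kappa_\tau^-x^{-1/2}$ and the maximum on the right is at most $x^{1/2}$. Then $R_\tau^-\ge\kappa_\tau^-/x$. The case $\kappa_\tau^-=0$ is trivial, and the same argument applies to $R_\tau^+$.

(c) The first bound is a union bound over (a) and (b). For known $s$ and $\kappa\ge1$, apply it with $L=\kappa^{1/2}$, or let $L\to\infty$ if $\kappa=\infty$. Whenever thresholding returns $S$, so does taking the $s$ largest values. ∎

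### Appendix A.3: Proof of Theorem 2

By time reversal it suffices to bound $\kappa_\tau^-$. Let $\theta>0$ satisfy $\theta\ge\theta_k$ and $\chi:=\delta^T(\Sigma+\theta I)^{-1}\delta\ge1$. We show that $\kappa_\tau^-\ge c\chi^{1/4}$. The theorem follows by taking $\theta=\theta_k$, or $\theta\downarrow0$ if $\theta_k=0$.

Choose coordinates in which $\Sigma$ is diagonal. Write $\xi_i=\Lambda f_i+e_i$, where $\Lambda f_i$ consists of the first $k$ coordinates and $e_i$ of the others. Here $f_i\in\mathbb R^k$ is standardised, with zeros where $\lambda_j=0$. Then

$$\Lambda\Lambda^T\preceq\Sigma,\qquad\Lambda^Te_i=0,\qquad E\|f_i\|^2\le k.$$

By stationarity, $Ee_i^Te_j=T_{|i-j|}$ for some numbers $T_h$. The vectors $e_i\pm e_j$ are centred and log-concave, with covariance at most $4\,\mathrm{Cov}(e_i)$. So (F2) and polarisation give $\mathrm{Var}(e_i^Te_j)\le C\theta^2$. Since $\lambda_j\le\theta$ for $j>k$, we also have

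$$E(\delta^Te_i)^2=\sum_{j>k}\lambda_j\delta_j^2\le2\theta^2\chi.$$

Put $\zeta=\theta\sqrt\chi$, $y_i=\Lambda f_i+\delta1\{i=\tau\}$ and $A_{ij}=(\Gamma_{ij}-T_{|i-j|})/\zeta$. The bounds above show that

$$A_{ij}=y_i^Ty_j/\zeta+\mathcal E_{ij},\qquad E\mathcal E_{ij}^2\le C.\tag{A.2}$$

With $m=k+1$, the determinant $\det(A[t]+\mathrm iI)$ is a linear combination of the minors of $\Gamma[t]$, with coefficients not depending on $t$. So Lemma 3 is available, and we estimate its two sides.

Apply Lemma 2 to the $k+1$ vectors $f_{\tau-1},f_{\tau-2},\dots,f_{\tau-m}$, in this order. It gives $b$ with $b_{\tau-m}=1$ and $\sum_ib_if_i=0$, and $\|b\|\le C$ with probability at least $0.9$. By (A.2), $A[\tau-1]b=\mathcal E[\tau-1]b$. Hence $\rho_{\tau-m}(A[\tau-1])\le C$ with probability at least $0.8$.

Now let $b$ attain $\rho=\rho_\tau(A[\tau])$. Put $z=\sum_ib_iy_i$ and $u=\sum_ib_if_i$. Since $b_\tau=1$, we have $\delta=z-\Lambda u$. Since also $\Sigma+\zeta I\preceq\sqrt\chi\,(\Sigma+\theta I)$,

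$$\sqrt\chi\le\delta^T(\Sigma+\zeta I)^{-1}\delta\le2\|z\|^2/\zeta+2\|u\|^2.$$

By (A.2), $\|z\|^2/\zeta=b^T(A[\tau]-\mathcal E[\tau])b$. Both $\|b\|^2$ and $|b^TA[\tau]b|$ are at most $\rho$, so

$$\sqrt\chi\le2\rho\Big(1+\|\mathcal E[\tau]\|+\sum_{\tau-m<i\le\tau}\|f_i\|^2\Big).$$

The bracket has expectation at most $C$. Thus $\rho\ge c\sqrt\chi$ with probability at least $0.8$, and Lemma 3 applies with $M=c\chi^{1/4}$. ∎

### Appendix A.4: Proof of Theorem 3

In this proof $m=n-1$, and constants depend on $n,\varepsilon,K$. Rotate so that $\Sigma$ is diagonal. Let $x_j\in\mathbb R^m$ collect the $j$-th coordinates of $\xi_2,\dots,\xi_n$. By (C),

$$x_j=\sqrt{\varepsilon\lambda_j}\,z_j+r^{(j)},\qquad E\|r^{(j)}\|^2\le m\lambda_j,$$

where the $z_j$ are independent standard normal vectors, independent of $r$. The array $D$ is a function of

$$\Gamma=\sum_j(x_j+\delta_jv)(x_j+\delta_jv)^T,$$

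where $v$ is a coordinate vector for a shift and $v=0$ for no shift. Write $P_v$ for the distribution of $\Gamma$.

We shall find one probability measure $Q$ and, for each of the two given values of $v$, a probability measure $\tilde P_v$ such that

$$Q\le C\tilde P_v,\qquad\mathrm{KL}(\tilde P_v\,\|\,P_v)\le C.\tag{A.3}$$

This suffices. Indeed, one of the two error events, say $F$, has $Q(F)\ge1/2$, so that $\tilde P_v(F)\ge c$. The entropy inequality

$$\tilde P_v(F)\log\{1/P_v(F)\}\le\mathrm{KL}(\tilde P_v\,\|\,P_v)+\log2$$

then gives $P_v(F)\ge c$. Adjoining independent randomisation preserves (A.3).

If $\theta_{m-1}=0$, then $\sum_j\delta_j^2/\lambda_j\le K$. Take $Q=\tilde P_v=P_0$. Conditioning on $r$ bounds the divergence by $K/(2\varepsilon)$.

Otherwise rescale so that $\theta_{m-1}=1$, and put

$$a_j=\min(\lambda_j,\lambda_j^{-1}),\qquad\beta_j=a_j\lambda_j,\qquad\delta_j'=\delta_j1\{\lambda_j\le1\}.$$

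The $\beta_j$ are nonincreasing, and

$$\sum_{j\ge m}\beta_j=1,\qquad\sum_ja_j^2\le\sum_j\beta_j\le m,\qquad\|\delta'\|^2+\sum_{\lambda_j>1}\delta_j^2/\lambda_j\le2K.\tag{A.4}$$

*A good event.* Define

$$u_j=x_j+\delta_j'v,\qquad\Gamma_0=\sum_jx_jx_j^T,\qquad H=\sum_ju_ju_j^T-\Gamma_0,\qquad S_l=\sum_ja_j^lu_ju_j^T\quad(l=1,2).$$

We have $E\|\sum_j\delta_j'x_j\|^2=m\sum_j\lambda_j\delta_j'^2\le2mK$. With (A.4), this gives $E\|H\|\le C$ and $E\,\mathrm{tr}S_1\le C$. Also $0\preceq S_2\preceq S_1$.

By the Cauchy–Binet formula,

$$\det S_1=\sum_{|J|=m}\Big(\prod_{j\in J}a_j\Big)\det(u_j:j\in J)^2.$$

Given $r$, expand each determinant by multilinearity. Its purely Gaussian term is orthogonal to the other terms and has second moment $m!\prod_{j\in J}\varepsilon\lambda_j$. Hence

$$E(\det S_1\mid r)\ge\varepsilon^m\sum_{j_1,\dots,j_m\ \text{distinct}}\beta_{j_1}\cdots\beta_{j_m}\ge\varepsilon^m.$$

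The last step holds because deleting at most $m-1$ indices leaves $\beta$-mass at least one. By (F1), applied given $r$, we get $\det S_1\ge c$ with probability at least $0.9$.

So there is a constant $M$ such that the event $\{\|H\|\le M,\ M^{-1}I\preceq S_1\preceq MI\}$ has probability at least $3/4$ for each $v$. Let $\Omega$ be the intersection of these events for the two values of $v$. Then $P(\Omega)\ge1/2$.

*The measure $\tilde P_v$.* Let $A$ be independent of everything else and uniform on the set $\mathcal A=\{0\preceq A\preceq M(M+1)I\}$ of symmetric matrices. Put $\tilde x_j=(I+a_jA)u_j$, and let $\tilde P_v$ be the distribution of

$$\sum_j\tilde x_j\tilde x_j^T=\Gamma_0+\Phi(A),\qquad\Phi(A)=H+AS_1+S_1A+AS_2A.$$

Given $(A,r)$, the $\tilde x_j$ are independent and Gaussian, and so are the $x_j+\delta_jv$. The two coincide when $\lambda_j=0$. By the formula for the Gaussian divergence, the conditional divergence of the first family from the second is at most

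$$C\sum_{\lambda_j>0}\Big\{a_j^2+\frac{a_j^2\|r^{(j)}\|^2+a_j^2\delta_j'^2+(\delta_j-\delta_j')^2}{\varepsilon\lambda_j}\Big\}.$$

By (A.4) and $a_j^2\le\lambda_j$, this has expectation at most $C$. Convexity and data processing give the second part of (A.3).

*The measure $Q$.* Let $\mathcal B$ be the set of symmetric $B$ with $\|B-(M+1)I\|\le1$. On $\Omega$, every $B\in\mathcal B$ satisfies $0\preceq B-H\preceq(2M+2)I$. By (F3) with $F=-S_1$, there is $A\succeq0$ with $\Phi(A)=B$. Evaluating this equation on a leading eigenvector of $A$ gives $2\|A\|/M\le2M+2$, so $A\in\mathcal A$.

Thus, on $\Omega$, the image $\Phi(\mathcal A)$ contains $\mathcal B$, and $\Phi$ is $C$-Lipschitz on $\mathcal A$. Every Borel set $\mathcal B_0\subset\mathcal B$ therefore satisfies

$$\mathrm{vol}(\mathcal B_0)\le C\,\mathrm{vol}(\mathcal A\cap\Phi^{-1}\mathcal B_0).$$

Let $Q$ be the conditional distribution of $\Gamma_0+B$ given $\Omega$, with $B$ independent and uniform on $\mathcal B$. It is the same for both values of $v$, and the volume bound gives $Q\le C\tilde P_v$. ∎

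### Appendix A.5: Proof of Corollary 1

Theorems 1 and 2 show that (a) implies (b), for any $L\to\infty$ with $L=o(\chi_k^{1/4})$. If there is no shift, then $P(\hat S=\emptyset)\to1$ by Theorem 1(a), so (b) implies (c). If (c) holds, Theorem 3 shows that $\chi_{n-2}$ has no bounded subsequence, which gives (a). ∎

### Appendix A.6: Proof of Theorem 4

*Case (a).* By Theorem 1 and time reversal, it suffices to prove $\kappa_\tau^-\ge c(\omega_\tau^-)^{1/2}$ for large $p$. The features are homogeneous polynomials, so we may rescale to $\zeta=1$. We apply Lemma 3 with $A=\Delta$ and $m=2k+3$. Write $\Lambda=\Lambda_-$, $Q=Q_-$ and $v_h=v_h^-$.

We use the following observation twice. If $G_p$ are polynomials of bounded degree whose coefficient vectors lie in a compact set not containing zero, then

$$1/|G_p(f)|=O_P(1).\tag{A.5}$$

Indeed, every subsequence has a further subsequence converging to a nonzero polynomial, which is almost surely nonzero by (B2).

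Put $y_i=Y_i-Y_{i-1}$ and $g_i=f_i-f_{i-1}$. For the indices $i<\tau$ used below, $y_i=\Lambda g_i$. Also $y_\tau=y-\Lambda f_{\tau-1}$, where $y=\delta+\Lambda_+f_\tau$. By (B1) and (2), for $\tau-m\le i,j\le\tau$,

$$\Delta_{ij}=y_i^Ty_j-y_{i-1}^Ty_{j-1}+W_{ij}+O_P(1).\tag{A.6}$$

Here $W$ is symmetric and non-random, and it vanishes outside row and column $\tau$. Moreover $W_{\tau\tau}=v_1$, and $W_{\tau,\tau-h}=(v_{h+1}-v_h)/2$ for $1\le h<m$.

Let $H$ be the $(2k+2)\times2k$ matrix with rows $(g_i^T,g_{i-1}^T)$, $\tau-m<i<\tau$. For every unit vector $\gamma\in\mathbb R^{2k+2}$, some choice of the $g_i$ gives $[H,\gamma]$ full column rank. To see this, pick a row where $\gamma\ne0$, and $k$ disjoint pairs of adjacent rows $\{i_l,i_l+1\}$ that avoid it. Let $g_{i_l}$ be the $l$-th coordinate vector, and let all other $g_i$ vanish. The columns of $H$ are then the indicators of those $2k$ rows.

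Applying (A.5) to $\det([H,\gamma]^T[H,\gamma])$, and using $\|H\|=O_P(1)$, we obtain

$$1/\sigma_{\min}([H,\gamma])=O_P(1)\tag{A.7}$$

for every non-random sequence of unit vectors $\gamma$, where $\sigma_{\min}$ is the smallest singular value.

In particular, $(g_{\tau-m}^T,g_{\tau-m-1}^T)$ is a combination of the rows of $H$ with coefficients $O_P(1)$. This gives $b=O_P(1)$ with $b_{\tau-m}=1$ and $\sum_ib_iy_i=\sum_ib_iy_{i-1}=0$, where the sums run over $\tau-m\le i<\tau$. By (A.6),

$$\rho_{\tau-m}(\Delta[\tau-1])=O_P(1).\tag{A.8}$$

Now let $b$ attain $\rho=\rho_\tau(\Delta[\tau])\ge1$, so that $\|b\|$ and $\|\Delta[\tau]b\|$ are at most $\sqrt\rho$. Put $z=\sum_ib_iy_i$ and $z'=\sum_ib_iy_{i-1}$. Then $z=y+\Lambda u$ with $\|u\|=O_P(\sqrt\rho)$. By (A.6), the rows $i<\tau$ of $\Delta[\tau]b$ give

$$g_i^T\Lambda^Tz-g_{i-1}^T\Lambda^Tz'+W_{i\tau}=O_P(\sqrt\rho).$$

Apply (A.7) with a unit vector $\gamma$ of which $(W_{i\tau})_{\tau-m<i<\tau}$ is a multiple. This yields

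$$\|\Lambda^Tz\|+\|\Lambda^Tz'\|+\max_{h<m}|v_{h+1}-v_h|=O_P(\sqrt\rho).\tag{A.9}$$

Row $\tau$ of $\Delta[\tau]b$, together with (A.9), now gives $y^Tz+v_1=O_P(\rho)$.

Put $u'=u+\Lambda^Tz$, which is $O_P(\sqrt\rho)$. Then $(I+\Lambda\Lambda^T)z=y+\Lambda u'$, so $z=Qy+Q\Lambda u'$. Since $\|\Lambda^TQ\Lambda\|\le1$,

$$\Lambda^TQy=\Lambda^Tz-\Lambda^TQ\Lambda u'=O_P(\sqrt\rho).$$

Therefore

$$y^TQy+v_1=y^Tz+v_1-(\Lambda^TQy)^Tu'=O_P(\rho).$$

The left side is a quadratic polynomial in $f_\tau$, with constant term $\delta^TQ\delta+v_1$ and quadratic part $\Lambda_+^TQ\Lambda_+$. If it is not the zero polynomial, divide it by the norm of its coefficient vector and apply (A.5). This shows that all its coefficients are $O_P(\rho)$. With (A.9) we conclude that $\omega_\tau^-=O_P(\rho)$. By this and (A.8), Lemma 3 applies with $M=c(\omega_\tau^-)^{1/2}$ for large $p$.

*Case (b).* Let $\Xi$ be the array of standard normal perturbations, and put

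$$D_{ij}^*=\|Y_i-Y_j\|^2+V_{ij}+\zeta\,\Xi_{ij}\qquad(i<j).$$

Given the data and the factors, $D^*$ and the perturbed distances are Gaussian with covariance $\zeta^2I$, and their means differ by $o_P(\zeta)$. So the total variation distance between their distributions tends to zero.

Next, $D^*$ is a function of $(f,\Xi)$, whose distribution is fixed and absolutely continuous with respect to the standard normal distribution. Any sequence of events whose probability tends to zero for standard normal $f$ therefore has the same property under (B2).

It thus suffices to prove the conclusions for $D^*$ with standard normal $f$. In that model (A1) holds with $d=2$, and so do (A2), (B1) and (B2). Case (a) applies. ∎

### Appendix A.7: Proof of Theorem 5

As in case (b) above, it suffices to treat $D^*$ with standard normal factors, and we may take $\zeta=1$. Its distribution is invariant under permutations of the labels within each segment. For $t\notin S$, the variables $U(D)$ and $U(D^{(t)})$ have the same distribution, so Lemma 1 gives $R_t^*=O_P(1)$.

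Let $\tau\in S$ and $\omega_\tau^-\to\infty$. The estimates in case (a) above use only $X_\tau$ and the $2k+5$ observations before it. By Lemma 3, they show that $\|U_\tau\|_{L^2}/\|U_{\tau-1}\|_{L^2}\to\infty$ for $U_t=\det(\Delta[t]+\mathrm iI)$. Since $\Delta[t]$ has real eigenvalues, the coefficients $\psi_{t,j}$ of its characteristic polynomial satisfy

$$|U_t|\le\sum_j|\psi_{t,j}|\le2^m|U_t|.$$

Hence $\max_j\|\psi_{\tau,j}\|_{L^2}/\|\psi_{\tau-1,j}\|_{L^2}\to\infty$.

The features of the ordered selection $(X_{\tau-q-1},\dots,X_{\tau-2},X_\tau)$ belong to $\mathcal U$ and have the distribution of $\psi_\tau$. Exchanging the labels $\tau-1$ and $\tau$ turns them into $\psi_{\tau-1}$. By (F1) and Markov's inequality, $R_\tau^*\to\infty$ in probability.

Finally, let $k=0$ and suppose only that the preceding segment has at least two observations. Take $U(D)=D_{\tau,\tau-1}-D_{\tau-2,\tau-1}$. Then $|U(D)|=\omega_\tau^-+O_P(1)$, whereas $U(D^{(\tau)})=D_{\tau-1,\tau}-D_{\tau-2,\tau}=O_P(1)$. The statements for $\omega_\tau^+$ follow by time reversal. ∎
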